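# ShallowSat: Order-Optimal Aggregation of Gaussian Model Updates over Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning on a Low Earth Orbit (LEO) constellation requires every satellite to obtain the sum of all model updates, over links that lose packets. We determine how long this must take for high-dimensional, independent Gaussian updates and relative mean-square error δ. Our lower bounds allow arbitrary interaction, nonlinear coding and acknowledgements.

On every $N$-node network of symmetric erasure links, for $\delta\le(10+\log N)^{-2}$ and worst-case update variances, the optimal time per coordinate is $\Theta(\log(1/\delta)/\rho)$ with universal constants. Here ρ is the fractional packing number of aggregation trees of depth at most $\delta^{-2}$. An acknowledgement-free protocol, ShallowSat, attains this bound.

For a torus of $M$ planes with $K$ satellites each and inter-plane delivery probability $p$, we determine the optimal order for all $M,K\ge3$, all $p$ and all $\delta\le1/2$. If $M\ge\log K$ and $pK\ge\log M$, the optimal time is $(\frac14+o(1))\log\frac1{p\delta^2}$ as $M\to\infty$ and $p,\delta\to0$. In this regime, packet loss costs only a logarithm, and that logarithm is unavoidable.

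## I. Introduction

LEO constellations can train models on board by exchanging updates over inter-satellite links (ISLs). Links within an orbital plane are stable, while links between planes often fail. DFedSat, proposed by Yang, Zhang and Liu [1], runs ring all-reduce inside each plane and gossip between planes, and fills lost packets with the receiver's own parameters.

Its authors observe that the duration of the ring step does not grow with the constellation, and that link quality hardly affects the overhead in their experiments. Both observations concern one algorithm, and the first counts real numbers rather than bits. They raise a more basic question: how does the least possible aggregation time depend on topology, link quality and accuracy?

For exact sums, Zhou and Sun [2] give a cut-set bound and a tree-packing scheme, and [3] develops tree packing for collective operations. For approximate sums, Su and El Gamal [4] introduce the Gaussian averaging problem. They prove a cut-set bound for all protocols and a stronger bound for weighted-sum protocols. Ayaso et al. [5] bound computation time through conductance. Yang, Grover and Kar [6] show that distortion accumulates on trees, with bounds that meet as the distortion tends to zero. Linear protocols for approximate ring all-reduce are studied in [7]. The closest lower bounds at moderate accuracy concern the coin problem [8], [9]: approximately summing $N$ random bits in a constant number of passes needs $\Omega(\log N)$ memory.

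Two difficulties arise on a general network.

- **Accumulated rounding.** Every intermediate sum is rounded, so long chains of additions need extra precision. A single cut does not detect this cost.
- **Shared links.** One link serves sums over regions of many sizes. A converse must show that these demands add up, even when messages mask one another and travel by many routes.

Our contributions are as follows.

- We characterize the optimal time on **every network of symmetric erasure links** within a universal constant factor, for Gaussian updates, worst-case variances and $\delta\le(10+\log N)^{-2}$. It is governed by packings of *shallow* trees. The cut-set bound can be smaller by a factor of order $\log N/\log\log N$.
- We prove a layered cut bound and a slicing lemma for finite metric spaces. Together they show that the demands of different scales add up.
- For the constellation model of [1] with Gaussian updates, we determine the optimal order for all $\delta\le1/2$, and the exact leading constant in the regime stated in the abstract.

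Section II gives the model, Section III the protocol, and Section IV the optimality results. Section V concludes. Proofs are in the appendices.

*Notations:* Logarithms are base 2, and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences. Constants hidden in $O,\Omega,\Theta$ are also universal.

## II. System Model

### A. LEO Constellations and General Networks

A network is a connected graph $(V,E)$ with $N\ge2$ nodes. Each edge $e$ consists of two oppositely directed *links* with the same delivery probability $p_e\in(0,1]$.

The *$(M,K,p)$ constellation* is the torus $\mathbb Z_M\times\mathbb Z_K$ with $M,K\ge3$. Intra-plane edges $(m,k)\sim(m,k+1)$ have $p_e=1$. Inter-plane edges $(m,k)\sim(m+1,k)$ have $p_e=p$.

### B. ISL Packet Failure Model

In each slot, every link sends a one-bit packet. It is delivered with probability $p_e$ and otherwise erased, independently of all other packets and of the updates. For $b$-bit packets, all our time bounds are divided by $b$.

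### C. Aggregation Model

Node $v$ holds an update $X_v\in\mathbb R^d$, and every node wants $S=\sum_vX_v$.

**Assumption 1** *(Gaussian updates).* The $X_v\sim\mathcal N(0,\mu_vI_d)$ are independent, with known variances $\mu_v\ge0$, not all zero.

This is the model of [4], [6]. It represents updates dominated by sampling noise, with aggregation weights absorbed into μ. Write $\mu(A)=\sum_{v\in A}\mu_v$ and $S_A=\sum_{v\in A}X_v$.

In a protocol, each packet is an arbitrary function of its sender's update, the symbols it received in earlier slots, and shared randomness. The protocol has *accuracy δ* if every node outputs $\hat S_v$ with

$$\mathbb E\|\hat S_v-S\|^2\le\delta\,\mu(V)\,d.$$

Let $T(\mu,\delta,d)$ be the least number of slots needed. The optimal times per coordinate are

$$t(\mu,\delta)=\limsup_{d\to\infty}\frac{T(\mu,\delta,d)}d,\qquad t^*(\delta)=\sup_\mu t(\mu,\delta).$$

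Our lower bounds hold for every $d$, even if the whole erasure pattern is revealed to all nodes in advance. They therefore cover acknowledgements and retransmissions.

**Definition 1** *(Shallow packing number).* An *aggregation tree* $\mathcal T$ is a rooted tree on $V$ in which each tree edge is routed along a simple network path between its endpoints. Its *depth* counts tree edges, whatever the lengths of their routes. Let $m_{\mathcal T}(e)$ be the number of its routes through $e$. Define

$$\rho_h=\max\Big\{\sum_{\mathcal T}y_{\mathcal T}:\ y\ge0,\ \sum_{\mathcal T}y_{\mathcal T}\,m_{\mathcal T}(e)\le p_e\ \text{ for all }e\in E\Big\},$$

where $\mathcal T$ ranges over aggregation trees of depth at most $h$.

Packings of low-diameter trees appear in [10], where the diameter accounts for latency. Here the depth limits how often an update is rounded.

## III. ShallowSat

### A. The Design of ShallowSat

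ShallowSat divides the coordinates among finitely many aggregation trees. Each tree edge $f$ has a precision $\eta_f>0$ such that

$$\sum_{f\text{ on the path}}\eta_f\le\delta/8\quad\text{for every path to the root.}\tag{1}$$

Each coordinate is processed on its tree in two phases.

**1) Reduce.** A node adds its own value to the values received from its children. Let $A$ be its subtree and $f$ its parent edge. The node rounds the sum with a subtractively dithered uniform quantizer [11] of error variance $2\eta_f\mu(A)$, and sends the index along the route of $f$.

**2) Broadcast.** The root rounds its sum in the same way with precision $\delta/8$. This index is copied down the tree.

### B. Forward Coding for Unreliable ISLs

The indices are compressed in blocks, protected by an erasure code on each link, and pipelined. No acknowledgement is used. The *load* of a link is the number of bits it must deliver per model coordinate.

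**Proposition 1.** *Under Assumption 1 and (1), tree edge $f$ needs at most*

$$R_f=\tfrac12\log(1/\eta_f)+\tfrac12L+8$$

*bits per coordinate of its tree, in its two directions together. If every link $e$ has load at most $t\,p_e$, then $t(\mu,\delta)\le t$.*

*Proof.* See Appendix B. □

The components of ShallowSat are standard. Our main result is that no other protocol does substantially better.

## IV. Optimality Analysis

**Assumption 2** *(Accuracy).* $0<\delta\le(10+\log N)^{-2}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $h=\lfloor\delta^{-2}\rfloor$. On every network,*

$$c\,\frac{\log(1/\delta)}{\rho_h}\ \le\ t^*(\delta)\ \le\ 4\,\frac{\log(1/\delta)}{\rho_h}.$$

*If the network, with its probabilities $p_e$, is vertex-transitive, the lower bound already holds for equal variances.*

*Proof.* See Appendix E. □

**Remark 1.** For $\delta\le N^{-1/2}$ the depth constraint is vacuous, and $\rho_h$ is the usual fractional spanning-tree packing number. The new content lies at coarser accuracies, where depth matters. The constant $c$ in our proof is very small and has not been optimized.

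For constellations, Assumption 2 can be dropped.

**Theorem 2.** *Let Assumption 1 hold on the $(M,K,p)$ constellation.*

*(a) For all $M,K\ge3$, $p\in(0,1]$ and $\delta\in(0,1/2]$,*

$$t^*(\delta)=\Theta\Big(\log\frac1\delta+\log\min\Big\{K,\frac1p\Big\}+\frac{\log K}M+\frac{\log(M/\delta)}{pK}\Big).$$

*(b) If $M\to\infty$ and $p,\delta\to0$, with $M\ge\log K$ and $pK\ge\log M$, then*

$$t^*(\delta)=\Big(\frac14+o(1)\Big)\log\frac1{p\delta^2}.$$

*Both statements also hold for $t(\mu,\delta)$ with equal variances.*

*Proof.* See Appendix F. □

**Corollary 1.** *In Theorem 2(a), if $M\ge\log K$ and $pK\ge\log M$, then $t^*(\delta)=\Theta(\log\frac1{p\delta})$, independently of the constellation's size.*

**Remark 2.** These results make the two observations of [1] precise. An isolated orbit needs $\Omega(\log K)$ slots per coordinate at fixed accuracy (Appendix F), so its all-reduce is not constant-time in bits. The inter-plane links remove this growth. Delivering a full model on each of them would cost order $1/p$. It is better to sum arcs of about $1/p$ satellites first and send only those sums between planes, at the price of order $\log(1/p)$ extra bits inside the planes.

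## V. Conclusion

For Gaussian updates with worst-case variances and $\delta\le(10+\log N)^{-2}$, packings of shallow trees are optimal within a universal factor on every network of symmetric erasure links. On LEO constellations we have also covered constant δ and found the exact leading constant in a high-loss regime.

These results concern one aggregation and do not bound the total cost of training. General networks at constant δ, prescribed variances on irregular networks, and correlated updates remain open here.

## Appendix A: Technical Preliminaries

### 1) Information

Fix a protocol with $T$ slots and accuracy δ. Let ω consist of its randomness and the erasure pattern. Given ω, the protocol is deterministic. All entropies and mutual informations are conditioned on ω.

List the transmissions slot by slot, and let $m_\tau$ be the τ-th received symbol. For $A\subseteq V$, the *outside view* $\mathcal O_A^\tau$ consists of ω, $X_{V\setminus A}$, and all symbols received outside $A$ before step τ. Let $\mathcal O_A$ be the final outside view. Let $\partial A$ be the set of links leaving $A$, and $\Pi_A$ the symbols on links entering or leaving $A$. For a link $e$, put

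$$g_e(A)=\sum_{\tau\text{ on }e}H(m_\tau\mid\mathcal O_A^\tau),\qquad \operatorname{out}(A)=\sum_{e\in\partial A}g_e(A),$$

$$D(A)=\tfrac1d\,\mathbb E\big\|S_A-\mathbb E[S_A\mid\mathcal O_A]\big\|^2.$$

The function $g_e$ is nondecreasing in $A$, and $0=g_e(\emptyset)\le g_e(A)\le p_eT$. It is related to the streaming information measures of [8], [9]. By the chain rule, $\operatorname{out}(A)=H(\mathcal O_A\mid X_{V\setminus A})$.

The first lemma is a form of distortion accumulation [6].

**Lemma 1.** *$\mathbb E[S_A\mid\mathcal O_A]$ is a function of $(\omega,\Pi_A)$. If disjoint sets $A_i$ do not cover $V$, then $\sum_iD(A_i)\le\delta\mu(V)$. For any disjoint proper subsets of $V$, the sum is at most $2\delta\mu(V)$.*

**Lemma 2** *(Layered cut bound). For $B\subseteq A$ with $\mu(B)>0$,*

$$\sum_{e\in\partial A}\big[g_e(A)-g_e(A\setminus B)\big]\ \ge\ I(X_B;\mathcal O_A)\ \ge\ \frac d2\log\frac{\mu(B)}{\big(\sqrt{D(A)}+\sqrt{\mu(A\setminus B)}\big)^2}.$$

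Taking $B=A=V\setminus U$ for a nonempty $U$ gives the usual cut-set bound:

$$T\sum_{e\text{ entering }U}p_e\ \ge\ \frac d2\log\frac{\mu(V\setminus U)}{\delta\mu(V)}.\tag{2}$$

### 2) Geometry

Let dist be a metric on $V$ whose minimum spanning tree (MST) has weight 1. Write $\mathbb B(x,r)$ for a closed ball. A *$w$-chain* is a sequence of points with consecutive distances at most $w$. The *$w$-components* of a set are its classes under connection by $w$-chains inside the set. If $V$ has $\kappa(w)$ such components, Kruskal's algorithm gives

$$\int_0^\infty(\kappa(w)-1)\,dw=1.\tag{3}$$

Let $P(r)$ be the largest size of an *$r$-separated* set, meaning one with pairwise distances greater than $r$. With $\Lambda=\lceil1/\delta\rceil$, define

$$F(\theta)=\sum_{k\in\mathbb Z}\theta\Lambda^k\big(P(\theta\Lambda^k)-1\big),\qquad F=\sup_{\theta>0}F(\theta).$$

Scales $r=\theta\Lambda^k\ge1$ contribute nothing, and scales below $1/N$ contribute at most 2 in total. Each other scale contributes at most 2, because $V$ has a tour of length at most 2. Hence $F\le4+2\log N$.

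Let $W_h$ be the least weight of a rooted tree on $V$ of depth at most $h$.

**Lemma 3.** *Under Assumption 2, $W_h\le4(1+F)$ for $h=\lfloor\delta^{-2}\rfloor$.*

Given $\varphi:V\to\mathbb R$ and a width $w$, the *slab* at $s$ is $\{v:s<\varphi(v)\le s+6w\}$. Its $w$-components are called *pieces*. A piece is *anchored* if it is a proper subset of $V$ and contains a point $z$ with $s+2w<\varphi(z)\le s+4w$.

**Lemma 4** *(Slicing). Let $\varepsilon=2^{-15}$ and $\Lambda\ge2^{64}$. There are a $(1/\varepsilon)$-Lipschitz function φ and at most $1+\log N$ widths, with $w_{j+1}=w_j/\Lambda$, such that*

$$\sum_j\int n_j(s)\,ds\ \ge\ F/160-C,$$

*where $n_j(s)$ is the number of anchored pieces of the slab at $s$ for width $w_j$.*

Lemma 3 is a net construction in the spirit of low-light trees [12]. Components of slabs also underlie the Lipschitz light maps of [13], and our distinction between thin and thick balls is inspired by [14]. No theorem from these three papers is used.

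## Appendix B: Proof of Proposition 1

With step Δ and an independent dither $U$ uniform on $(-\Delta/2,\Delta/2)$, a value $Y$ has index $q=\operatorname{round}((Y+U)/\Delta)$ and reconstruction $\Delta q-U$. The error has mean zero and variance $\Delta^2/12$, and is independent of the updates and of earlier dithers [11].

By (1), the errors made inside a subtree $A$ have total variance at most $\delta\mu(A)/4$. The sum formed at the top of $A$ therefore has second moment at most $2\mu(A)$. Including the root's rounding, the final error variance is at most $\delta\mu(V)/2$.

A subtree with $\mu(A)=0$ sends nothing. Otherwise $\Delta^2=24\eta\mu(A)$ and $|q-Y/\Delta|\le1$, so $\mathbb Eq^2\le(1+(12\eta)^{-1/2})^2$. The maximum-entropy bound for integer variables [15] gives

$$H(q)\le\tfrac12\log\big(2\pi e(\mathbb Eq^2+\tfrac1{12})\big)\le\tfrac12\log(1/\eta)+3.$$

Adding the broadcast index gives at most $R_f$ bits.

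On each tree the indices are i.i.d. across coordinates. They can thus be compressed at any rate above their entropy, and sent over link $e$ without feedback at any rate below $p_e$, with vanishing failure probability [15].

Split the model into $n$ blocks, each divided among the trees in the prescribed proportions. A block passes through $Q$ one-hop stages, where $Q$ depends only on the trees. Starting one block per period finishes in $n+Q$ periods of $(t+o(1))d/n$ slots each.

Finally, each node projects its output onto the ball of radius $2\sqrt{\mu(V)d}$. With probability tending to one, all decoding succeeds and $S$ lies in this ball, so projection does not increase the error. The remaining event contributes $o(d)$ by Cauchy–Schwarz. Let $d\to\infty$ and then $n\to\infty$. □

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $U=V\setminus\bigcup_iA_i\ne\emptyset$ and fix ω. Consider a list of symbols on the links between the parts $U,A_1,A_2,\dots$. By induction on time, this list occurs exactly when each part, fed its incoming symbols from the list, emits its outgoing symbols from the list. This is one condition per part, and it involves only that part's updates.

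Hence, given $\mathcal F=(\omega,X_U,(\Pi_{A_i})_i)$, the vectors $X_{A_i}$ are independent, and the law of $X_{A_i}$ depends only on $(\omega,\Pi_{A_i})$. For a single set $A$, the variables $\mathcal F$ and $\mathcal O_A$ determine each other. This proves the first claim and shows that $\mathbb E[S_{A_i}\mid\mathcal F]=\mathbb E[S_{A_i}\mid\mathcal O_{A_i}]$.

The least mean-square error in estimating $S$ from $\mathcal F$ is therefore $d\sum_iD(A_i)$. The output of any node in $U$ is a function of $\mathcal F$, which proves the second claim. If the sets cover $V$, apply that claim to $A_1$ and to the remaining sets separately. □

*Lemma 2.* The initial outside view is independent of $X_B$. It gains information only from symbols on $\partial A$, since symbols sent by outside nodes are functions of it. Thus

$$I(X_B;\mathcal O_A)=\sum_{\tau\text{ on }\partial A}\big[H(m_\tau\mid\mathcal O_A^\tau)-H(m_\tau\mid\mathcal O_A^\tau,X_B)\big].$$

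The view $\mathcal O_{A\setminus B}^\tau$ contains $(\mathcal O_A^\tau,X_B)$, which gives the first inequality.

By the triangle inequality in $L^2$, the vector $\mathbb E[S_A\mid\mathcal O_A]$ estimates $S_B$ with mean-square error at most $d(\sqrt{D(A)}+\sqrt{\mu(A\setminus B)})^2$. Every estimate $Z$ of the Gaussian vector $S_B$ satisfies [15]

$$I(S_B;Z)\ge\frac d2\log\frac{d\,\mu(B)}{\mathbb E\|S_B-Z\|^2}.$$

This gives the second inequality. □

## Appendix D: Proofs of Lemmas 3 and 4

*Lemma 3.* Put $r_k=\Lambda^{-k}$ and $J=\lceil\log_\Lambda N\rceil$. Choose nested sets $U_0\subseteq\dots\subseteq U_J$, where $U_k$ is a maximal $r_k$-separated set. Then $U_0$ is a single point, which will be the root, and every point is within $r_k$ of $U_k$. Attach the points outside $U_J$ directly to $U_J$, at total cost at most $Nr_J\le1$.

For $1\le k\le J$, take a lightest forest on $U_k$ that joins every point to $U_{k-1}$. Its weight is $\int_0^{r_{k-1}}\nu_k(x)\,dx$, where $\nu_k(x)$ counts the $x$-components of $U_k$ that miss $U_{k-1}$.

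We always have $\nu_k(x)\le P(r_k)-1$. For $x\ge3r_k$, moving the points of an $(x/3)$-chain to their nearest points in $U_k$ gives an $x$-chain, so $\nu_k(x)\le\kappa(x/3)-1$. The intervals $[3r_k,r_{k-1}]$ are disjoint. By (3), the forests weigh at most $3F+3$ in total.

In the $k$-th forest, choose the residue class of depths modulo Λ that contains the fewest points of $U_k\setminus U_{k-1}$. Attach those points directly to $U_{k-1}$. This costs at most

$$r_{k-1}\,\frac{P(r_k)-1}{\Lambda}=r_k(P(r_k)-1).$$

Every point of $U_k$ now reaches $U_{k-1}$ within Λ steps. The whole tree has weight at most $4F+4$ and depth at most $J\Lambda+1\le3\delta^{-3/2}\le\delta^{-2}$. □

*Lemma 4.* Choose θ with $F(\theta)\ge F/2$. Use the scales $r=\theta\Lambda^k\ge1/N$ with $P(r)\ge2$. They are consecutive, there are at most $1+\log N$ of them, and

$$\sum_r rP(r)\ge F/2-2.\tag{4}$$

At scale $r$, put $w=\varepsilon r$ and choose an $r$-separated set of $P(r)$ *centers*. Their balls of radius $r/2$ are disjoint. For a center $x$, let $C_x$ be the $w$-component of $x$ in $\mathbb B(x,r/4)$. Call $x$ *isolated* if $C_x\subseteq\mathbb B(x,r/4-w)$.

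**Step 1: Construction of φ.** Start with $\varphi=0$ and process the scales in decreasing order. At the current scale, we maintain

$$|\varphi(u)-\varphi(v)|\le\operatorname{dist}(u,v)\quad\text{whenever }\operatorname{dist}(u,v)\le w.\tag{5}$$

For each non-isolated center $x$ such that φ has oscillation less than $r/16$ on $C_x$, replace φ on $C_x$ by

$$\max\{\varphi(\cdot),\ \varphi(x)+r/8-\operatorname{dist}(x,\cdot)\}.$$

Values only increase, and by at most $3r/16$. A changed point is at distance less than $3r/16$ from $x$, so all points within $w$ of it belong to $C_x$. A maximum of two functions satisfying (5) also satisfies it, so (5) is preserved.

The value at $x$ rises by $r/8$. Since $x$ is not isolated, some point of $C_x$ is unchanged. The oscillation on $C_x$ is therefore now at least $r/16$.

All later scales together increase any value by at most $3r/(16(\Lambda-1))\le w$. At every scale, the final function thus has two properties:

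- (i) If $\operatorname{dist}(u,v)\le w$, then $|\varphi(u)-\varphi(v)|\le2w$.
- (ii) Its oscillation on $C_x$ is at least $r/20$ for every non-isolated center $x$.

For a pair at distance $y$, the difference of values is at most $y$ after the scales with $w\ge y$ have been processed. The remaining scales have $r<y/\varepsilon$ and change this difference by at most $y/(2\varepsilon)$. Hence φ is $(1/\varepsilon)$-Lipschitz.

**Step 2: Thin centers.** Let $x$ be non-isolated. By (i) and (ii), for every $s$ in an interval of length $r/20$, the set $C_x$ contains a point $z_s$ with $s+2w<\varphi(z_s)\le s+4w$. Choose the first such point in a fixed ordering of $V$. Call $s$ *confined* if the piece containing $z_s$ lies in $\mathbb B(x,r/2-w)$.

Call $x$ *thin* if its confined values have measure at least $r/40$, and *thick* otherwise. Confined pieces are anchored, and those of different centers are distinct. Each thin center therefore contributes at least $r/40$ to the integral in the lemma.

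**Step 3: Thick centers.** For a thick center, some residue class modulo $9w$ contains at least $r/(360w)$ unconfined values. Points in two different corresponding slabs are more than $w$ apart, by (i).

Each of these slabs contains a $w$-chain from $\mathbb B(x,r/4)$ to the complement of $\mathbb B(x,r/2-w)$. Along this chain, the distance from $x$ visits every interval

$$\big(r/4+2iw,\ r/4+(2i+1)w\big],\qquad 0\le i<r/(8w).$$

Choose one point for each interval and each slab. This gives at least $r^2/(2880w^2)$ points in $\mathbb B(x,r/2-w)$. The points obtained from all thick centers form a $w$-separated set. Consequently,

$$r\cdot\#\{\text{thick centers}\}\le2880\,\varepsilon\,wP(w)\le5760\,\varepsilon\,w(P(w)-1).$$

The sum over all scales is at most $5760\,\varepsilon F(\varepsilon\theta)\le F/4$.

**Step 4: Isolated centers.** If $x$ is isolated, then $C_x$ is a proper $w$-component of $V$. There are thus at most $2(\kappa(w)-1)$ isolated centers at scale $r$. The intervals $(w/2,w]$ are disjoint and κ is nonincreasing, so (3) gives

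$$\sum_r r\cdot\#\{\text{isolated centers}\}\le4/\varepsilon.$$

By (4), the sum of $r$ over all thin centers is at least $F/4-C$. Step 2 completes the proof. □

## Appendix E: Proof of Theorem 1

**Upper bound.** Take an optimal packing. Give tree $\mathcal T$ a fraction $y_{\mathcal T}/\rho_h$ of the coordinates, and set every $\eta_f=\delta/(8h)$. Then $R_f\le2L+10\le4L$, so link $e$ has load at most $4Lp_e/\rho_h$. Proposition 1 applies.

**Lower bound.** By linear programming duality and a small perturbation, there are edge lengths $\ell_e>0$ with

$$\sum_{e\in E}p_e\ell_e\le2\rho_hW_h,$$

where $W_h$ refers to the shortest-path metric of ℓ. Normalize the MST of this metric to weight 1. Let $\mu_v$ be the total length of the MST edges at $v$. Then

$$\mu(V)=2,\qquad\mu(\mathbb B(z,r))\ge r\quad\text{whenever }\mathbb B(z,r)\ne V.\tag{6}$$

The inequality follows by tracing an MST path from $z$ until it first leaves the ball.

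Only (6) will be used about μ. In a vertex-transitive network, we may choose ℓ invariant and then average μ over the automorphisms. This preserves (6) and makes the variances equal.

Consider a protocol with $T$ slots and accuracy δ for this μ. Put $\Sigma=T\sum_{\text{links }e}p_e\ell_e$, so that $\Sigma\le4T\rho_hW_h$. By Lemma 3, it suffices to prove

$$\Sigma\ge c\,dL(1+F).\tag{7}$$

**Step 1: Ordinary cuts.** At least $\kappa(w)-1$ of the $w$-components of $V$ have mass at most $\mu(V)/2$. Every link entering such a component has length greater than $w$. Sum (2) over these components and integrate using (3). This gives

$$\Sigma\ge d(L-1)/2\ge dL/4.\tag{8}$$

If $\delta>2^{-64}$, Assumption 2 bounds $N$, and hence $F$, by a universal constant. In that case (8) proves (7). Assume from now on that $\delta\le2^{-64}$, and apply Lemma 4.

**Step 2: Most anchored pieces carry new information.** For a piece $A$ of the slab at $s$ with width $w=w_j$, define its *core* and its *gain* by

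$$B=\{v\in A:\ s+6w/\Lambda<\varphi(v)\le s+6w-6w/\Lambda\},$$

$$G(A)=\sum_{e\in\partial A}[g_e(A)-g_e(A\setminus B)]\ge0.$$

If $A$ is anchored at $z$, the Lipschitz property gives $\mathbb B(z,\varepsilon w)\subseteq B$. Hence $\mu(B)\ge\varepsilon w$, by (6).

Slabs at positions differing by multiples of $6w$ are disjoint, so Lemma 1 applies to all their proper pieces together. Also, each node lies in a slab but outside the cores for a set of $s$ of measure $12w/\Lambda$. Therefore

$$\int\sum_{A\ne V}\big[D(A)+\mu(A\setminus B)\big]\,ds\le6w\cdot4\delta+\frac{24w}\Lambda\le48\,\delta w.$$

The pairs $(s,A)$ for which the bracket exceeds $\sqrt\delta\,w$ thus have measure at most $48\sqrt\delta$. There are at most $\delta^{-1/2}$ widths, so these exceptions have total measure at most 48.

For every other anchored piece, Lemma 2 gives

$$G(A)\ge\frac d2\log\frac{\varepsilon}{2\sqrt\delta}\ge\frac{dL}8.$$

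By Lemma 4,

$$\sum_j\int\sum_AG(A)\,ds\ \ge\ \frac{dL}8\Big(\frac F{160}-C\Big).\tag{9}$$

**Step 3: Each link pays once for all scales.** Fix a link $e=(u,v)$. It contributes to the left side of (9) only through pieces containing $u$ but not $v$. There are three cases.

- *The node $v$ lies in the same slab.* Then $\ell_e>w_j$. Node $u$ lies in the slab for a set of $s$ of measure $6w_j$. These contributions total at most $p_eT\sum_{w_j<\ell_e}6w_j\le12\,\ell_ep_eT$.

- *The node $v$ lies above the slab.* Parametrize the slab by its top level $y=s+6w_j\in[\varphi(u),\varphi(v))$. Fix $y$. Let $A_j$ be the piece containing $u$ in the slab with levels $(y-6w_j,y]$. Put $A_j=\emptyset$ if there is no such piece or if $j$ exceeds the last index. Then $A_{j+1}$ is contained in $A_j$ and avoids its core. The contribution at width $w_j$ is therefore at most $g_e(A_j)-g_e(A_{j+1})$. The sum over $j$ telescopes to at most $p_eT$. Integrating over $y$ gives at most $(\varphi(v)-\varphi(u))_+\,p_eT$.

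- *The node $v$ lies below the slab.* Fixing the bottom level instead gives at most $(\varphi(u)-\varphi(v))_+\,p_eT$.

Since φ is $(1/\varepsilon)$-Lipschitz, the left side of (9) is at most $(12+1/\varepsilon)\Sigma$. Adding a sufficiently large multiple of (8) proves (7). □

## Appendix F: Proof of Theorem 2

### 1) Upper bounds

Index the satellites by $0\le m<M$ and $0\le k<K$. At spacing $(b,a)$, the *leaders* are the satellites with $b\mid m$ and $a\mid k$. Start at spacing $(1,1)$.

A *horizontal step* with integer factor $z$ changes $a$ to $az$. Each satellite $(m,k)$ that ceases to be a leader takes $(m,k-a)$ as its parent, routed along its plane. A *vertical step* does the same in the other coordinate.

Give the tree edges of the $j$-th step precision $\delta2^{-j}/(8z)$. A path to the root uses fewer than $z$ of them, so (1) holds, and

$$R_f\le L+\tfrac12\log z+\tfrac j2+10.$$

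Divide the coordinates equally among all translations and reflections of the tree. Routes within a step are edge-disjoint. A horizontal step therefore loads each intra-plane link by at most $R_f\lceil M/b\rceil/(2M)$. A vertical step loads each inter-plane link by at most $R_f\lceil K/a\rceil/(2K)$.

Use the following schedule:

1. Take a horizontal step with factor $a_0\le K$ and a vertical step with factor $b_0\le M$.
2. While $a<K$ and $b<M$, take a horizontal and a vertical step, both with factor 2.
3. If more than one leader remains, finish with a horizontal step of factor $K$ or a vertical step of factor $M$.

The loads of the doubling steps sum to $O(L/b_0)$ within planes and $O(L/a_0)$ between planes. The finishing step has index $O(\log\min\{M,K\})$ and uses only one plane or one column. Proposition 1 gives $t^*\le\max\{t_1,t_2\}$, where

$$t_1=\frac L2+\frac{\log a_0}4+O\Big(1+\frac L{b_0}+\frac{L+\log K}M\Big),$$

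$$t_2=O\Big(\frac{L+\log b_0}{pa_0}+\frac{L+\log M}{pK}\Big).$$

For (a), take $a_0=\lceil\min\{K,1/p\}\rceil$ and $b_0=1$. For (b), take $b_0=\lfloor\min\{\log(1/p),pK/2,M\}\rfloor$, which tends to infinity, and $a_0=\lceil b_0/p\rceil$.

### 2) Lower bound in (a)

Set $\mu_v=1$ and $t=T/d$. Group the nodes into equal *cells* arranged in cycles of length $n$. Let λ be the sum of $p_e$ over the links from a cell to the next cell, and γ the sum over links from a cell to other cycles. We use three groupings:

| Cell | $n$ | λ | γ |
|---|---|---|---|
| One satellite | $K$ | $1$ | $2p$ |
| One plane | $M$ | $pK$ | $0$ |
| All satellites with the same index $k$ | $K$ | $M$ | $0$ |

An *arc* of length $u$ consists of $u$ consecutive cells. Let $\Phi(u)$ be the average of $\operatorname{out}(A)/d$ over these arcs. Then $\Phi(u)\le(2\lambda+\gamma u)t$.

Suppose $1\le u\le n/16$. Place $\lfloor n/u\rfloor-1$ disjoint arcs in each cycle. They cover at least $7/8$ of the nodes but not all of them. Averaging Lemma 1 over rotations shows that the mean of $D(A)/|A|$ is at most $8\delta/7$.

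Put $q=\lfloor1000/\delta\rfloor$, $a=\lceil u/q\rceil$ and $x=a/u$, so that $\delta\le1000x$. We claim that

$$\Phi(u)\ge\Phi(a)-\gamma at+\tfrac12\log\frac1{1250x}.\tag{10}$$

For each link $e$ leaving an arc along its cycle, let $A_e$ be the subarc of length $a$ at that end. The average of $\sum_eg_e(A_e)/d$ is at least $\Phi(a)-\gamma at$. If $x\ge1/1250$, monotonicity of $g_e$ already proves (10).

Otherwise, apply Lemma 2 with $B$ equal to the arc minus its two end subarcs, and use $g_e(A\setminus B)\ge g_e(A_e)$. By Jensen's inequality, the average gain per coordinate is at least

$$\frac12\log\frac{1-2x}{(\sqrt{8\delta/7}+\sqrt{2x})^2}\ge\frac12\log\frac1{1250x}.$$

This proves (10).

Iterating (10) reaches length 1 in $\lceil\log u/\log q\rceil$ steps. The successive values of $a$ sum to at most $u$. Lemma 2 also gives $\Phi(1)\ge\frac12\log\frac7{8\delta}$. Hence

$$\Phi(u)\ge\frac L2+\frac\alpha2\log u-6-\gamma ut,\qquad\alpha=1-\frac{\log1250}{\log q}.\tag{11}$$

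Here $\alpha\ge1/20$, and $\alpha\to1$ as $\delta\to0$.

Use $u=\lfloor\min\{K,1/p\}/16\rfloor$ in the first grouping and $u=\lfloor n/16\rfloor$ in the other two. We obtain

$$t\ge c\log\min\{K,1/p\}-C,\qquad pKt\ge c\log M-C,\qquad Mt\ge c\log K-C.$$

When $u=0$, the corresponding inequality is trivial.

Applying (2) to one satellite and to one plane gives $4t\ge L/5$ and $2pKt\ge L/5$. These bounds supply the remaining terms and absorb the additive constants, which proves (a). The same argument with $(n,\lambda,\gamma)=(K,1,0)$ gives $t=\Omega(\log(K/\delta))$ for an isolated orbit.

### 3) Lower bound in (b)

It remains to add the cost of distributing the sum. Let $u=\lfloor1/(p\log(1/p))\rfloor$. Partition the planes into arcs $A_1,\dots,A_r$ with lengths in $[u,2u)$. Eventually $2u\le K/16$, and $r\to\infty$.

Write $\Pi_i=\Pi_{A_i}$, $\Pi=(\Pi_i)_i$ and $o_i=\operatorname{out}(A_i)$. We use four inequalities.

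- $H(\Pi)\ge\sum_io_i$. This follows from the chain rule, since $\mathcal O_{A_i}^\tau$ determines all earlier symbols of Π.
- $H(\Pi_i)\le o_i+(2+4pu)T$. Indeed, $I(X_{A_i};\Pi_i)\le o_i$, and given $X_{A_i}$, the incoming symbols determine $\Pi_i$.
- $I(S;\Pi_i)\ge\frac d2(L-2)$. By Lemma 1, $(\omega,\Pi_i)$ yields estimates of both $S_{A_i}$ and $S_{V\setminus A_i}$, each with mean-square error at most $\delta Nd$.
- $I(S;\Pi)\le I(S;\mathcal O_{A_i})\le I(S;X_{V\setminus A_i})+o_i\le\frac d2\log(2r)+o_i$, for every $i$.

Every symbol of Π belongs to exactly two of the $\Pi_i$. Shearer's inequality [16] therefore gives

$$\sum_iH(\Pi_i\mid S)\ge2H(\Pi\mid S).$$

Substitute the four inequalities, averaging the last over $i$. This yields

$$(2+4pu)\,t\ \ge\ \Big(1-\frac2r\Big)\frac1{rd}\sum_io_i+\frac L2-2.$$

Average over rotations of the partition and apply (11). Since $pu\to0$, $\alpha\to1$ and $\log u=(1-o(1))\log(1/p)$, we obtain

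$$(2+o(1))\,t\ge(1-o(1))\Big(L+\tfrac12\log\frac1p\Big).$$

This is the lower bound in (b). □
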